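\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the FE error estimate for an elliptic optimal control problem governed by 2D space-fractional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of Zhu's error estimate for the variational discretization of a box-constrained
optimal control problem governed by a Riesz space-fractional equation of order $1<\alpha<2$ on a rectangle.
For linear elements on shape-regular meshes, with state and costate in $H_0^{1+\alpha/2}$, the control error in $L^2$
and the state and costate errors in $H^{\alpha/2}$ are $O(h)$. The sign of the state equation is taken to agree with the scheme.
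The proof tests the two error equations with the errors themselves and reduces to two inequalities.
It needs no auxiliary discrete problem, no $L^2$ or elliptic projection onto the FE space, no inf-sup condition
and no preliminary estimate of the control.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Optimal control problems (OCPs) with pointwise constraints lead to nonlinear systems for a state, a costate and a control.
Their finite element (FE) errors are usually estimated by decoupling the system. We show, for a space-fractional model,
that it is simpler to leave the system coupled.

The problem, studied by Zhu \cite{Zhu}, is
\begin{equation}\label{cost}
  \min_{q\in\mathscr K}J(u,q):=\frac12\|u-u_d\|^2_{L^2(\Omega)}+\frac\gamma2\|q\|^2_{L^2(\Omega)},
\end{equation}
where the state $u$ solves
\begin{equation}\label{pde}
  -\kappa_1\frac{\partial^\alpha u}{\partial|x|^\alpha}-\kappa_2\frac{\partial^\alpha u}{\partial|y|^\alpha}=g+q
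  \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\Omega=(a,b)\times(c,d)$, $\kappa_1,\kappa_2,\gamma>0$, $1<\alpha<2$, $g,u_d\in L^2(\Omega)$ and
$\mathscr K=\{q\in L^2(\Omega): v_1\le q\le v_2\text{ a.e.}\}$ with real numbers $v_1\le v_2$.
For $n-1<\mu<n$, the Riemann--Liouville derivatives and the Riesz derivative are
\begin{gather*}
 D^\mu_{x+}v=\frac{\partial_x^n}{\Gamma(n-\mu)}\int_a^x\frac{v(t,y)\,dt}{(x-t)^{\mu+1-n}},\qquad
 D^\mu_{x-}v=\frac{(-\partial_x)^n}{\Gamma(n-\mu)}\int_x^b\frac{v(t,y)\,dt}{(t-x)^{\mu+1-n}},\\
 \frac{\partial^\alpha v}{\partial|x|^\alpha}=-\frac{D^\alpha_{x+}v+D^\alpha_{x-}v}{2\cos(\pi\alpha/2)},
\end{gather*}
with analogous definitions in $y$. The minus signs in \eqref{pde} are not printed in \cite{Zhu}, but the scheme of that paper
requires them. Remark \ref{sign} covers the other sign.

Several approaches to the error analysis are available. In \cite{Hinze}, Hinze introduced variational discretization.
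His argument, in the form given in \cite[Chapter 3]{HPUU}, adds the continuous and discrete variational inequalities and inserts
an auxiliary discrete state and costate to obtain an $L^2$ estimate. Energy estimates then require C\'ea's lemma,
a stability bound and a triangle inequality for each of the two equations. D'Elia et al. \cite{DGO} analyzed variational
discretization for the integral fractional Laplacian. For \eqref{cost}--\eqref{pde}, Zhu \cite[Theorem 4.1]{Zhu} obtained
first-order convergence of the control in $L^2$ and of the state and costate in $H^{\alpha/2}$, assuming that the control lies
in $H^1$ and the other two variables in $H_0^{1+\alpha/2}$. That proof uses three auxiliary discrete problems and two projections
onto the FE space. Gaspoz et al. \cite{GKVW}, following results of Chrysafinos and Karatzas, proved quasi-best approximation for
abstract linear-quadratic OCPs. They establish inf-sup stability of a rescaled optimality system by constructing a test function
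with a suitably chosen weight, and then extend the analysis to convex control constraints.

We prove Zhu's theorem by a direct argument. The residuals of the discrete state and costate vanish on the FE space, so they are
small when evaluated at the state and costate errors. Up to these small terms, the squared $L^2$ error of the state equals the
inner product of the control and costate errors, which is nonpositive. Coercivity then bounds all three errors at once.
No comparison solution or special test function is constructed, and the variational inequalities enter only through the fact
that truncation is monotone and Lipschitz.

The contribution is this shortened proof. The quasi-best approximation bound that it yields is of the kind proved in \cite{GKVW},
which is the closest earlier work. Pairing the state equation with the costate and conversely is classical \cite{Hinze,HPUU},
and it is combined with an energy test in \cite[Section 2]{GKVW}. Closing an energy inequality with an $L^2$ bound goes back to
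Schatz \cite{Schatz}. Here the costate error takes the place of his dual solution, so that neither dual regularity nor a
small meshsize is needed.

Sections \ref{s2} and \ref{s3} set up the optimality condition and the FE scheme. The facts in them are standard, and we include
their proofs so that no result of \cite{Zhu} is assumed. Section \ref{s4} contains the error estimate, and Section \ref{s5}
applies it to the test problem of \cite{Zhu}.

\section{Optimality condition}\label{s2}

Put $s=\alpha/2$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of the real space $L^2(\Omega)$.
Write $\hat v$ for the unitary Fourier transform of the zero extension of $v$. As in \cite{Zhu}, $H_0^\mu(\Omega)$ is the
completion of $C_0^\infty(\Omega)$ in the norm
\[
  \|v\|^2_{H^\mu}=\int_{\mathbb R^2}\big(1+|\omega|^{2\mu}\big)|\hat v(\omega)|^2\,d\omega .
\]
Let $V=H_0^s(\Omega)$, which contains $H_0^1(\Omega)$. The letter $C$ denotes positive constants independent of the meshsize.
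For $v,w\in C_0^\infty(\Omega)$, the bilinear form of \cite{Zhu} is
\[
 \varLambda(v,w)=\kappa_1\frac{(D^s_{x+}v,D^s_{x-}w)+(D^s_{x-}v,D^s_{x+}w)}{2\cos(\pi s)}
 +\kappa_2\frac{(D^s_{y+}v,D^s_{y-}w)+(D^s_{y-}v,D^s_{y+}w)}{2\cos(\pi s)} .
\]
Its coercivity rests on the Fourier calculation of Ervin and Roop \cite{ER,Roop}.

\begin{lemma}\label{coer}
The form $\varLambda$ extends to a bounded symmetric form on $V$, and there is $c_0>0$ such that
$\varLambda(v,v)\ge c_0\|v\|^2_{H^s}$ for all $v\in V$.
\end{lemma}
\begin{proof}
Let $v,w\in C_0^\infty(\Omega)$. Taken on the whole line, $D^\mu_{x\pm}$ are the Fourier multipliers $(\pm i\omega_1)^\mu$
\cite[Section 2.9]{Pod}. Since $D^s_{x+}v=0$ for $x<a$ and $D^s_{x-}w=0$ for $x>b$, their product is supported in
$\overline\Omega$, and so are the other three products. Plancherel's theorem and the identity
$(it)^\alpha+(-it)^\alpha=2\cos(\pi s)|t|^\alpha$ give
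\begin{equation}\label{symbol}
  \varLambda(v,w)=\int_{\mathbb R^2}\big(\kappa_1|\omega_1|^\alpha+\kappa_2|\omega_2|^\alpha\big)\,
  \hat v\,\overline{\hat w}\,d\omega .
\end{equation}
The weight lies between two positive multiples of $|\omega|^{2s}$. Moreover, $|\hat v|^2\le|\Omega|\,\|v\|^2/(4\pi^2)$, so the
disc $|\omega|\le r$ with $r^2=2\pi/|\Omega|$ carries at most half of $\int|\hat v|^2$. Hence
$\|v\|^2\le2r^{-2s}\int|\omega|^{2s}|\hat v|^2$, and the lemma follows by density.
\end{proof}

The Riesz derivatives have symbols $-|\omega_1|^\alpha$ and $-|\omega_2|^\alpha$. By \eqref{symbol}, the weak form of
\eqref{pde} is therefore the case $W=V$ of
\begin{equation}\label{state}
  u\in W,\qquad \varLambda(u,\chi)=(g+q,\chi)\quad\forall\chi\in W .
\end{equation}
We state the classical optimality condition \cite{Lions} for a general $W$, so that it also covers the scheme.

\begin{theorem}\label{opt}
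Let $W$ be a closed subspace of $V$. Then $J$ has a unique minimizer subject to $q\in\mathscr K$ and \eqref{state}.
It is characterized by \eqref{state} together with
\begin{gather}
  p\in W,\qquad \varLambda(p,\chi)=(u-u_d,\chi)\quad\forall\chi\in W,\label{costate}\\
  q=\max\{v_1,\min\{-p/\gamma,v_2\}\}.\label{control}
\end{gather}
\end{theorem}
\begin{proof}
For $f\in L^2(\Omega)$, Lemma \ref{coer} gives a unique $Sf\in W$ with $\varLambda(Sf,\chi)=(f,\chi)$ for all $\chi\in W$.
The operator $S$ is bounded on $L^2(\Omega)$, and it is self-adjoint because $(f,Sf')=\varLambda(Sf,Sf')$.
Thus $q\mapsto J(S(g+q),q)$ is continuous and strongly convex, with gradient $\gamma q+p$, where $p=S(u-u_d)$.
It has a unique minimizer $q\in\mathscr K$, characterized by $(\gamma q+p,q'-q)\ge0$ for all $q'\in\mathscr K$.
This says that $q$ is the point of $\mathscr K$ nearest to $-p/\gamma$, which is \eqref{control}.
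\end{proof}

From now on, $(q,p,u)$ denotes the solution for $W=V$.

\section{Fully discrete Galerkin FE scheme}\label{s3}

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ with largest diameter $h$. Let $\mathcal V_h\subset V$ consist of the
continuous piecewise linear functions that vanish on $\partial\Omega$. The scheme of \cite{Zhu} is the case $W=\mathcal V_h$ of
Theorem \ref{opt}. It determines $u_h,p_h\in\mathcal V_h$ and $q_h\in\mathscr K$ by
\begin{gather}
  \varLambda(u_h,\chi)=(g+q_h,\chi),\qquad \varLambda(p_h,\chi)=(u_h-u_d,\chi)\qquad\forall\chi\in\mathcal V_h,\label{scheme}\\
  q_h=\max\{v_1,\min\{-p_h/\gamma,v_2\}\}.\label{controlh}
\end{gather}

\begin{remark}\label{sign}
If \eqref{pde} is written without its minus signs, then $\varLambda$ must be replaced by $-\varLambda$ in \eqref{state},
\eqref{costate} and \eqref{scheme}. Changing the signs of $u$, $u_h$ and $u_d$ restores the present equations and preserves all
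error norms, so Theorem \ref{main} holds for that convention too. The equation and the scheme must use the same sign:
otherwise, for $\mathscr K=\{0\}$, the function $u_h$ would approximate $-u$.
\end{remark}

For the approximation property of $\mathcal V_h$, set
\[
  [f]_G^2=\int_G\int_G\frac{|f(z)-f(z')|^2}{|z-z'|^{2+2s}}\,dz\,dz',\qquad
  X=\{v\in H_0^1(\Omega):[\nabla v]_\Omega<\infty\}.
\]
Since $[f]^2_{\mathbb R^2}$ is a constant multiple of $\int|\omega|^{2s}|\hat f|^2$ \cite[Proposition 3.4]{DPV}, we have
$H_0^{1+s}(\Omega)\subset X$. The next lemma is the usual Bramble--Hilbert argument in fractional order \cite{DS}.

\begin{lemma}\label{approx}
On a shape-regular family of meshes, the nodal interpolant $\Pi_hv\in\mathcal V_h$ of $v\in X$ satisfies
$\|v-\Pi_hv\|_{H^s}\le Ch[\nabla v]_\Omega$.
\end{lemma}
\begin{proof}
As $1+s>1$, Sobolev embedding makes $v$ continuous on $\overline\Omega$, so $w=v-\Pi_hv$ is well defined and lies in
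$H_0^1(\Omega)$. On the reference triangle $T$, the same embedding gives
$\|w\|_{L^2(T)}+\|\nabla w\|_{L^2(T)}\le C(\|v\|_{L^2(T)}+\|\nabla v\|_{L^2(T)}+[\nabla v]_T)$.
Subtracting an affine function from $v$ changes neither $w$ nor $[\nabla v]_T$, so we may assume that $v$ and $\nabla v$ have mean
zero on $T$. Then $\|v\|_{L^2(T)}\le C\|\nabla v\|_{L^2(T)}\le C[\nabla v]_T$ by the Poincar\'e and Jensen inequalities.
Scaling to each $K\in\mathcal T_h$ and using $\sum_K[\nabla v]_K^2\le[\nabla v]_\Omega^2$, we get
\[
  \|w\|^2+h^2\|\nabla w\|^2\le Ch^{2+2s}[\nabla v]^2_\Omega .
\]
The lemma follows from Plancherel's theorem, since $1+|\omega|^{2s}\le Ch^{-2s}(1+h^2|\omega|^2)$ for
$h\le\operatorname{diam}\Omega$.
\end{proof}

\section{Error estimates}\label{s4}

Denote the best approximation error of the state and costate by
\[
  \delta=\min_{\chi\in\mathcal V_h}\|u-\chi\|_{H^s}+\min_{\chi\in\mathcal V_h}\|p-\chi\|_{H^s}.
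\]

\begin{theorem}\label{main}
Let $(q,p,u)$ be the optimal triplet of \eqref{cost}--\eqref{pde}, and let $(q_h,p_h,u_h)$ solve
\eqref{scheme}--\eqref{controlh}. Then
\begin{equation}\label{best}
  \|q-q_h\|+\|p-p_h\|_{H^{\alpha/2}}+\|u-u_h\|_{H^{\alpha/2}}\le C\delta,
\end{equation}
where $C$ depends only on $\Omega,\alpha,\kappa_1,\kappa_2$ and $\gamma$. If the meshes are shape regular and
$p,u\in H_0^{1+\alpha/2}(\Omega)$, or more generally $p,u\in X$, then, with a constant independent of $h$,
\begin{equation}\label{rate}
  \|q-q_h\|+\|p-p_h\|_{H^{\alpha/2}}+\|u-u_h\|_{H^{\alpha/2}}\le Ch .
\end{equation}
\end{theorem}
\begin{proof}
Put $U=u-u_h$, $P=p-p_h$, $Q=q-q_h$ and $E=(\|U\|_{H^s}^2+\|P\|_{H^s}^2)^{1/2}$. Formulas \eqref{control} and \eqref{controlh}
apply the same nonincreasing, $\gamma^{-1}$-Lipschitz function to $p$ and $p_h$, so
\begin{equation}\label{mono}
  (Q,P)\le0,\qquad \|Q\|\le E/\gamma .
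\end{equation}
The linear functionals $\varLambda(U,\cdot)-(Q,\cdot)$ and $\varLambda(P,\cdot)-(U,\cdot)$ therefore have norm at most $CE$ on $V$.
They vanish on $\mathcal V_h$ by \eqref{state}, \eqref{costate} and \eqref{scheme}. Since $U$ and $P$ lie within distance $\delta$
of $\mathcal V_h$, it follows that
\[
  \varLambda(U,v)=(Q,v)+O(\delta E),\qquad \varLambda(P,v)=(U,v)+O(\delta E)\qquad\text{for }v\in\{U,P\},
\]
where $O(\delta E)$ stands for a number of modulus at most $C\delta E$. By the symmetry and coercivity of $\varLambda$ and
by \eqref{mono},
\begin{align}
  \|U\|^2&=\varLambda(U,P)+O(\delta E)=(Q,P)+O(\delta E)\le C\delta E,\label{first}\\
  c_0E^2&\le\varLambda(U,U)+\varLambda(P,P)=(U,Q+P)+O(\delta E)\le C\|U\|E+C\delta E.\label{second}
\end{align}
In \eqref{second}, use $C\|U\|E\le\frac{c_0}2E^2+\frac{C^2}{2c_0}\|U\|^2$ and then \eqref{first}. This gives $E^2\le C\delta E$,
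so $E\le C\delta$. With $\|Q\|\le E/\gamma$, this proves \eqref{best}. Under the additional hypotheses,
Lemma \ref{approx} gives $\delta\le Ch$, and \eqref{rate} follows.
\end{proof}

\begin{remark}
Estimate \eqref{rate} is Theorem 4.1 of \cite{Zhu}. The hypothesis $q\in H^1(\Omega)$ made there has not been used.
Shape regularity, which is implicit in the interpolation estimate quoted in \cite{Zhu}, serves only to give $\delta\le Ch$.
Thus \eqref{rate} holds on every family of meshes for which that interpolation estimate is valid.
\end{remark}

\begin{remark}
The proof of \eqref{best} applies to any finite-dimensional subspace $\mathcal V_h\subset V$. It also applies to any nonempty
closed convex $\mathscr K\subset L^2(\Omega)$, with truncation replaced by the metric projection, because that projection is
monotone and nonexpansive and so \eqref{mono} remains true. We do not optimize the dependence on $\gamma$, for which see
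\cite{GKVW}, or seek higher orders in $L^2$, for which see \cite{Hinze}.
\end{remark}

\section{Illustrative example}\label{s5}

The test problem of \cite{Zhu} has $\Omega=(0,1)^2$, $\kappa_1=\kappa_2=\gamma=1$, $v_1=-3$, $v_2=-0.1$ and
\[
  u=2p=10x(1-x)y(1-y),
\]
with $q$, $g$ and $u_d$ defined by \eqref{state}--\eqref{control}. Let $1<\alpha<3/2$. Then $g,u_d\in L^2(\Omega)$, by
\eqref{symbol} and the bound $|\hat u(\omega)|\le C(1+|\omega_1|)^{-2}(1+|\omega_2|)^{-2}$.

The functions $u$ and $p$ do not belong to $H_0^{1+\alpha/2}(\Omega)$, because $1+\alpha/2>3/2$ and their normal derivatives
do not vanish on $\partial\Omega$. They do belong to $X$, since they vanish on $\partial\Omega$ and have Lipschitz gradients.
Theorem \ref{main} therefore gives the rate $O(h)$ on shape-regular meshes for this example. This is consistent with the
computations for $\alpha=1.3$ in \cite[Table 1]{Zhu}, where the orders observed on the finest meshes are $1.31$ for the control,
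$1.05$ for the costate and $0.96$ for the state.

\begin{thebibliography}{99}

\bibitem{DGO} M. D'Elia, C. Glusa, E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional
Laplacian, SIAM J. Control Optim. 57 (2019) 2775--2798; arXiv:1810.04262.

\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces,
Bull. Sci. Math. 136 (2012) 521--573.

\bibitem{DS} T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441--463.

\bibitem{ER} V.J. Ervin, J.P. Roop, Variational formulation for the stationary fractional advection dispersion equation,
Numer. Methods Partial Differential Equations 22 (2006) 558--576.

\bibitem{GKVW} F. Gaspoz, C. Kreuzer, A. Veeser, W. Wollner, Quasi-best approximation in optimization with PDE constraints,
Inverse Problems 36 (2020) 014004; arXiv:1904.07049.

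\bibitem{Hinze} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case,
Comput. Optim. Appl. 30 (2005) 45--61.

\bibitem{HPUU} M. Hinze, R. Pinnau, M. Ulbrich, S. Ulbrich, Optimization with PDE Constraints, Springer, 2009.

\bibitem{Lions} J.L. Lions, Optimal Control of Systems Governed by Partial Differential Equations, Springer, Berlin, 1971.

\bibitem{Pod} I. Podlubny, Fractional Differential Equations, Academic Press, San Diego, 1999.

\bibitem{Roop} J.P. Roop, Computational aspects of FEM approximation of fractional advection dispersion equations on bounded
domains in $\mathbb R^2$, J. Comput. Appl. Math. 193 (2006) 243--268.

\bibitem{Schatz} A.H. Schatz, An observation concerning Ritz--Galerkin methods with indefinite bilinear forms,
Math. Comp. 28 (1974) 959--962.

\bibitem{Zhu} X.G. Zhu, A Galerkin FE method for elliptic optimal control problem governed by 2D space-fractional PDEs,
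arXiv:2202.09616 (2022).

\end{thebibliography}

\end{document}
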